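\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathrm{T}}
\newcommand{\smin}{\sigma_{\min}}
\newcommand{\smax}{\sigma_{\max}}

\title{A short proof of the last-iterate linear convergence\\
of predictive centripetal acceleration}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives an elementary proof of the convergence rate that Li and Yang
obtained for the predictive centripetal acceleration algorithm (PCAA) on
bilinear games. We first show by an example that, for a rectangular matrix, the
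error has to be measured from the Nash equilibrium nearest to the initial point.
We then derive their rate, with the same constant, by completing one square. No
matrix is decomposed, and neither their rank assumption nor their step-size
inequality is needed. Finally, we determine exactly which equilibria satisfy the
estimate and check that its constant is attained.
\end{abstract}

\section{Introduction}

A generative adversarial network (GAN) \cite{GAN} is trained by solving a
zero-sum game between a generator and a discriminator. Gradient descent ascent
(GDA) may circle around an equilibrium of such a game without approaching it.
The standard model of this behavior is the bilinear game
\begin{equation}\label{game}
 \min_{\theta\in\R^m}\max_{\phi\in\R^n}\;
 V(\theta,\phi):=\theta^{\T}A\phi+\theta^{\T}b+c^{\T}\phi ,
 \qquad A\in\R^{m\times n},\ b\in\R^m,\ c\in\R^n .
\end{equation}

Several modifications of GDA do converge on \eqref{game}, among them the extra
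gradient algorithm (EG) of Korpelevich \cite{Kor}. For invertible $A$, Liang and
Stokes \cite{LS} proved linear convergence of a version of EG with two step
sizes. Mishchenko et al.\ \cite[Theorem 4]{Mis} expressed its rate as a maximum
over the two extreme singular values of $A$. Zhang and Yu \cite{ZY} found the
exact region of convergence and the best parameters from the characteristic
polynomial. Azizian et al.\ \cite{Azi} analyzed EG through the spectrum of the
Jacobian, and allowed $A$ to be singular. Li and Yang \cite{LY} studied the
predictive centripetal acceleration algorithm (PCAA), which has three parameters
$\alpha,\beta,\gamma$ and contains GDA and EG. Their main theorem
\cite[Section 5]{LY} assumes that $A$ has full column rank, that
$\gamma,\beta>0$ and $2\gamma\beta\ge\alpha^2$, and that $(\theta^*,\phi^*)$ is
a Nash equilibrium. Its conclusion is
\begin{equation}\label{LYbound}
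 \|\theta_t-\theta^*\|^2+\|\phi_t-\phi^*\|^2
 \le\rho^t\big(\|\theta_0-\theta^*\|^2+\|\phi_0-\phi^*\|^2\big),
\end{equation}
where
\begin{equation}\label{rho}
 \rho:=\max_{\sigma\in\{\smin(A),\,\smax(A)\}}
 \big\{(1-\gamma\beta\sigma^2)^2+\alpha^2\sigma^2\big\}.
\end{equation}

The proof in \cite{LY}, like that in \cite{Mis}, takes a singular value
decomposition of $A$, computes the norm of the resulting block matrix, and
studies a scalar function to discard the intermediate singular values. Since
those values do not appear in \eqref{rho}, and since a rectangular game has many
equilibria, two questions arise.
{\it Q1: Can the constant $\rho$ be reached directly, without decomposing a
matrix? Q2: For which equilibria does \eqref{LYbound} hold?}

We answer both. The idea for Q1 is that the rotational part of a PCAA step only
adds a multiple of the squared gradient norm to the squared error. Completing
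the square absorbs this term and leaves a symmetric matrix whose quadratic form
is bounded directly by the definition of $\smin(A)$ and $\smax(A)$. The answer
to Q2 then follows from Pythagoras' theorem.

\subsection*{Contributions}
\begin{itemize}
\item We prove the rate \eqref{rho} using only inner products
(Theorem \ref{main}). The proof covers every non-zero $A$ and does not use the
condition $2\gamma\beta\ge\alpha^2$.
\item We show that \eqref{LYbound} holds for all $t$ if and only if
$(\theta^*,\phi^*)$ is the equilibrium nearest to the initial point or
$\rho\ge1$ (Corollary \ref{cor}). Thus the statement in \cite{LY} needs a
qualification when $m>n$, and our proof covers every case in which it is true.
\end{itemize}

\section{Preliminaries}

We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the Euclidean inner
product and norm, and $\mathcal R(\cdot)$ and $\mathcal N(\cdot)$ for range and
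null space. We assume $A\ne0$. For $z=(\theta,\phi)$ put
\[
 F(z):=\begin{pmatrix}\nabla_\theta V\\-\nabla_\phi V\end{pmatrix}
 =Jz+\begin{pmatrix}b\\-c\end{pmatrix},\qquad
 J:=\begin{pmatrix}0&A\\-A^{\T}&0\end{pmatrix},\qquad
 W:=\mathcal R(J)=\mathcal R(A)\times\mathcal R(A^{\T}).
\]
Since $J^{\T}=-J$, we have $W=\mathcal N(J)^\perp$.

\begin{definition}
A point $z^*=(\theta^*,\phi^*)$ is a Nash equilibrium of \eqref{game} if
$V(\theta^*,\phi)\le V(\theta^*,\phi^*)\le V(\theta,\phi^*)$ for all $\theta$
and $\phi$.
\end{definition}

As $V$ is affine in each variable, this means $F(z^*)=0$. The equilibria, if
there are any, therefore form a translate of $\mathcal N(J)$. The one nearest to
a given point $z_0$ is the equilibrium $\bar z$ with $z_0-\bar z\in W$.

\begin{definition}
The numbers $\smin=\smin(A)$ and $\smax=\smax(A)$ are the minimum and the
maximum of $\|Ay\|$ over unit vectors $y\in\mathcal R(A^{\T})$.
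\end{definition}

These are the extreme non-zero singular values of $A$. For full column rank
$\mathcal R(A^{\T})=\R^n$, and they are the quantities used in \cite{LY}. It is
standard that $A^{\T}$ obeys the same bounds on $\mathcal R(A)$. Indeed, for
$x=Ay$ with $y\in\mathcal R(A^{\T})$, the Cauchy--Schwarz inequality gives
\[
 \smin\|x\|^2=\smin\langle y,A^{\T}x\rangle\le\|x\|\,\|A^{\T}x\|,\qquad
 \|A^{\T}x\|^2=\langle x,AA^{\T}x\rangle\le\smax\|x\|\,\|A^{\T}x\|.
\]
Since $\|J(x,y)\|^2=\|A^{\T}x\|^2+\|Ay\|^2$, it follows that
\begin{equation}\label{sv}
 \smin^2\|w\|^2\le\|Jw\|^2\le\smax^2\|w\|^2\qquad\text{for all }w\in W .
\end{equation}

\section{Predictive centripetal acceleration algorithm}

In the notation above, PCAA \cite{LY} is the iteration
\begin{equation}\label{pcaa}
\begin{aligned}
 \text{predictive step:}\quad & z_{t+1/2}=z_t-\gamma F(z_t),\\
 \text{gradient step:}\quad & z_{t+1}=z_t-\alpha F(z_t)
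   -\beta\big(F(z_{t+1/2})-F(z_t)\big).
\end{aligned}
\end{equation}
Let $z^*$ be any equilibrium, and set $e_t:=z_t-z^*$ and $\tau:=\gamma\beta$.
Then $F(z_t)=Je_t$ and $F(z_{t+1/2})-F(z_t)=-\gamma J^2e_t$, so
\begin{equation}\label{rec}
 e_{t+1}=e_t-\alpha Je_t+\tau J^2e_t .
\end{equation}

\begin{remark}
The choices $\beta=0$, $\alpha=\beta$ and $\alpha=\beta=\gamma$ give GDA, the
method of \cite{LS,Mis} and EG, respectively. For $\alpha=0$, recursion
\eqref{rec} is gradient descent on $\frac12\|F\|^2$, a connection used by
Domingo-Enrich et al.\ \cite{DPS}. The proof in Section \ref{sec:conv} reduces
every $\alpha$ to the classical estimate for this case.
\end{remark}

\section{An illustrative example}

The choice of equilibrium in \eqref{LYbound} matters. Take $m=2$, $n=1$,
$A=(1,0)^{\T}$, $b=0$, $c=0$ and $\alpha=\beta=\gamma=1/2$. Then $A$ has full
column rank, $2\gamma\beta\ge\alpha^2$, and $\rho=13/16$. The point
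$\theta_0=(0,1)^{\T}$, $\phi_0=0$ is an equilibrium, so PCAA started there does
not move. The origin is also an equilibrium, and for it \eqref{LYbound} would
read $1\le(13/16)^t$.

The reason is that PCAA never changes the component of $\theta_t$ in
$\mathcal N(A^{\T})$. The proof in \cite{LY} loses this component by taking
$A=U\Sigma V^{\T}$ with $U$ orthogonal and $\Sigma$ square, which requires
$m=n$.

\section{Last-iterate linear convergence of PCAA}\label{sec:conv}

We begin with a textbook fact, which underlies the usual rate of gradient
descent on a quadratic (see \cite{Pol}). Its standard proof by polarization is
included.

\begin{proposition}\label{sym}
Let $M:W\to W$ be linear and symmetric, and suppose that
$|\langle w,Mw\rangle|\le r\|w\|^2$ on $W$. Then $\|Mw\|\le r\|w\|$ on $W$.
\end{proposition}

\begin{proof}
For unit vectors $u,v\in W$,
\[
 4\langle u,Mv\rangle=\langle u+v,M(u+v)\rangle-\langle u-v,M(u-v)\rangle
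 \le r\|u+v\|^2+r\|u-v\|^2=4r .
\]
If $Mv\neq0$, take $u=Mv/\|Mv\|$.
\end{proof}

The following theorem answers Q1.

\begin{theorem}\label{main}
Suppose that $A\ne0$ and that game \eqref{game} has a Nash equilibrium. Run PCAA
\eqref{pcaa} from $z_0$ with any $\gamma,\beta>0$ and $\alpha\in\R$, and let
$\bar z$ be the equilibrium nearest to $z_0$. Then, with $\rho$ as in
\eqref{rho},
\[
 \|z_t-\bar z\|^2\le\rho^t\,\|z_0-\bar z\|^2\qquad\text{for all }t\ge0 .
\]
\end{theorem}

\begin{proof}
Let $e_t=z_t-\bar z$. We have $e_0\in W$, so $e_t\in W$ for all $t$ by
\eqref{rec}. Put
\[
 q:=1-\frac{\alpha^2}{2\tau},\qquad M:=qI+\tau J^2,\qquad
 r:=\max_{\sigma\in\{\smin,\smax\}}|q-\tau\sigma^2| .
\]
Since $J^{\T}=-J$, the vector $Jw$ is orthogonal to both $w$ and $J^2w$, and
$\langle w,J^2w\rangle=-\|Jw\|^2$. Squaring \eqref{rec} and completing the
square, we get
\begin{equation}\label{key}
 \|e_{t+1}\|^2=\|e_t\|^2-2q\tau\|Je_t\|^2+\tau^2\|J^2e_t\|^2
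 =(1-q^2)\|e_t\|^2+\|Me_t\|^2 .
\end{equation}
The matrix $M$ is symmetric and maps $W$ into $W$. For a unit vector $w\in W$,
the number $\langle w,Mw\rangle=q-\tau\|Jw\|^2$ lies in $[-r,r]$ by \eqref{sv}.
Hence $\|Me_t\|\le r\|e_t\|$ by Proposition \ref{sym}, and
\[
 \|e_{t+1}\|^2\le(1-q^2+r^2)\|e_t\|^2=\rho\,\|e_t\|^2 ,
\]
because $1-q^2+(q-\tau\sigma^2)^2=(1-\tau\sigma^2)^2+\alpha^2\sigma^2$ for every
$\sigma$.
\end{proof}

We turn to Q2.

\begin{corollary}\label{cor}
In the setting of Theorem \ref{main}, let $z^*=(\theta^*,\phi^*)$ be any Nash
equilibrium. Then \eqref{LYbound} holds for all $t$ if and only if $z^*=\bar z$
or $\rho\ge1$. In particular, it always holds when $A$ is square and invertible.
\end{corollary}

\begin{proof}
Since $z_t-\bar z\in W$ and $\bar z-z^*\in\mathcal N(J)$,
\[
 \|z_t-z^*\|^2=\|z_t-\bar z\|^2+\|\bar z-z^*\|^2 .
\]
If $z^*=\bar z$ or $\rho\ge1$, then
$\|\bar z-z^*\|^2\le\rho^t\|\bar z-z^*\|^2$, and adding this to Theorem
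\ref{main} gives \eqref{LYbound}. Otherwise the left side of \eqref{LYbound} is
at least $\|\bar z-z^*\|^2>0$, while the right side tends to zero. For
invertible $A$ the equilibrium is unique, so $z^*=\bar z$.
\end{proof}

\begin{remark}
For $m>n$ one could instead read $\smin(A)$ in \eqref{rho} as $0$. Then
$\rho\ge1$ and \eqref{LYbound} holds for every equilibrium, although it no
longer gives convergence. The proof of Theorem \ref{main} covers this reading
too, with $\R^{m+n}$ in place of $W$ and $z^*$ in place of $\bar z$.
\end{remark}

\begin{remark}
From
$(1-\tau\sigma^2)^2+\alpha^2\sigma^2=1-\sigma^2(2\tau-\alpha^2-\tau^2\sigma^2)$
we see that $\rho<1$ exactly when $\alpha^2+\tau^2\smax^2<2\tau$. This agrees
with the condition of \cite{ZY} for generalized EG. The choice $\alpha=0$,
$\tau=1/\smax^2$ gives $\rho=(1-\smin^2/\smax^2)^2$, which is the explicit rate
in \cite{LY}.
\end{remark}

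\begin{remark}
The shortest other route to \eqref{rho} that we know is a spectral argument in
the style of \cite{Azi}. One diagonalizes $J$ in a complex orthonormal basis,
identifies its non-zero eigenvalues as $\pm\mathrm i\sigma_j(A)$, and uses the
convexity of $|1-\tau\sigma^2\pm\mathrm i\alpha\sigma|^2$ in $\sigma^2$ to pass
to the extreme singular values. The proofs in \cite{Mis,LY} are real versions of
this argument. Identity \eqref{key} and Proposition \ref{sym} replace all three
steps, and no eigenvalue or eigenvector is needed. For the same reason the proof
applies, with infimum and supremum in the definition of $\smin$ and $\smax$, to
any non-zero bounded operator $A$ with closed range between real Hilbert spaces.

Several ingredients are known. The cancellation of the cross terms, which is the
first equality in \eqref{key}, appears in matrix form in \cite{LS} and in the
lower bound of \cite{LY}. The role of the nearest equilibrium was identified for
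optimistic GDA by Anagnostides and Penna \cite{AP} and by de Montbrun and
Renault \cite{MR}. The step that we have not seen in earlier work is the second
equality in \eqref{key}.
\end{remark}

Lastly, identity \eqref{key} shows that the constant cannot be lowered.

\begin{proposition}[Matching lower bound]
For every game and all parameters as in Theorem \ref{main}, there is an initial
point $z_0\neq\bar z$ with $\|z_t-\bar z\|^2=\rho^t\|z_0-\bar z\|^2$ for all
$t$.
\end{proposition}

\begin{proof}
Let $\sigma$ attain the maximum in \eqref{rho}, and choose $y\ne0$ with
$A^{\T}Ay=\sigma^2y$. Fix an equilibrium $\bar z$ and put $z_0=\bar z+(0,y)$.
Then $e_0=(0,y)\in W$, so $\bar z$ is the equilibrium nearest to $z_0$. The
relation $J^2e_t=-\sigma^2e_t$ holds for $t=0$ and is preserved by \eqref{rec}.
Thus $Me_t=(q-\tau\sigma^2)e_t$, and \eqref{key} gives
$\|e_{t+1}\|^2=\rho\|e_t\|^2$.
\end{proof}

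\section{Conclusion}

The rate of Li and Yang for PCAA follows from one completed square and the
elementary norm bound for a symmetric matrix. It holds for a non-zero matrix of
any shape and rank, provided that the error is measured from the equilibrium
nearest to the initial point, and its constant is exact. The argument depends on
the Jacobian being constant and skew-symmetric, so it makes no claim about the
non-convex non-concave games that arise in training general GANs.

\end{document}
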